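\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\avec}{{\bf a}}
\newcommand{\evec}{{\bf e}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\gvec}{{\bf g}}
\newcommand{\hvec}{{\bf h}}
\newcommand{\pvec}{{\bf p}}
\newcommand{\qvec}{{\bf q}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{On the Spurious Outputs of Boolean Threshold Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
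\maketitle

\begin{abstract}
A perfect autoencoder reproduces each of $n$ given binary vectors of dimension $D$ from a code of $d$ bits. Its decoder may turn the remaining codes into \emph{spurious} vectors, which are not among the given ones. We ask how long the code must be if the number of spurious vectors is limited and the decoder is a single layer of Boolean threshold functions with arbitrary weights. Without a limit, $d=D$ suffices. We show that if no spurious vector is allowed, then almost every set with $D\geq 21\log n$ requires exactly $n-1$ bits. If a single spurious vector is allowed, then $O(\sqrt{nD})$ bits suffice for every set. Further spurious vectors are of almost no help: for almost every set with $21\log n\leq D\leq n/\log^2 n$, the optimal length remains $\Theta(\sqrt{nD})$ when $2^{0.99D}$ of them are allowed. For an explicit set introduced by Melkman et al., one spurious vector reduces the optimal length from $n-1$ to $\Theta(\log n)$.
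\end{abstract}

\section{Introduction}

An autoencoder is used in two ways. It compresses data, and its decoder, run on codes that the encoder did not supply, generates data. The first use concerns only the codes of the given vectors. The second concerns the whole range of the decoder, which ideally contains only valid data.

Melkman, Guo, Ching, Liu and Akutsu \cite{mgcla} studied the first use for layered \emph{Boolean threshold networks} (BTNs). Among other results, they exhibited a set $Y_n$ of $n=2^d$ vectors such that no single layer of threshold functions maps $\{0,1\}^d$ onto $Y_n$ \cite[Theorem 16]{mgcla}. At this length every code is needed for some vector of $Y_n$. Their theorem can therefore be read in two ways: the decoder cannot produce all of $Y_n$, or it cannot produce $Y_n$ and nothing else. For longer codes the two readings differ. We will see that the first obstacle disappears at length $O(\log n)$, whereas the second persists until length $n-1$.

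This leads to the question of this paper. Call an output of the decoder \emph{spurious} if it is not one of the given vectors. How does the size of the middle layer depend on the number of spurious outputs that we tolerate? Table~\ref{tbl:summary} lists our answers. As an illustration, take $n$ random vectors of dimension $D=\lceil 21\log n\rceil$. The optimal size is $\Theta(\log n)$ if spurious outputs are ignored, $\Theta(\sqrt{n\log n})$ if their number is limited to any value between $1$ and $2^{0.99D}$, and exactly $n-1$ if they are forbidden.

\begin{table}[ht]
\begin{small}
\begin{center}
\caption{Size $d$ of the middle layer when it feeds the output layer directly. Random sets have $D\geq 21\log n$.}
\label{tbl:summary}
\begin{tabular}{|l|lll|}
\hline
& set & spurious outputs allowed & $d$\\
\hline
Proposition \ref{p:list} & any & $0$ & $\leq n-1$\\
Corollary \ref{c:exact} & $Y_n$, or random & $0$ & $=n-1$\\
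\hline
Theorem \ref{t:sqrt} & any & $1$ & $\leq 8\sqrt{nD}$\\
Theorem \ref{t:Y} & $Y_n$ & $1$ & $\Theta(\log n)$\\
\hline
Corollary \ref{c:tight} & random & $1$ to $n^{10}$ & $\Theta(\min\{n,\sqrt{nD}\})$\\
Corollary \ref{c:tight} & random, $D\leq n/\log^2n$ & $1$ to $2^{0.99D}$ & $\Theta(\sqrt{nD})$\\
Theorem \ref{t:three} & random, three-layer autoencoder & $2^{0.99D}$ & $\Omega(n/\log n)$\\
\hline
\end{tabular}
\end{center}
\end{small}
\end{table}

The closest earlier work is that of Mont\'ufar and Morton \cite{mm}, who call the range of a layer of threshold functions a \emph{linear threshold code}. They ask which sets are such codes, relate them to restricted Boltzmann machines, and give examples and obstructions. To our knowledge, the number of inputs needed for a typical set has not been determined before, and the effect of allowing a few extra outputs has not been considered. Standard counting arguments give only $d=\Omega(\sqrt n)$, because a threshold function of $d$ inputs is described by $O(d^2)$ bits, and $d=\Omega(\min\{n,D\})$, by the method used for sign-rank in \cite{afr}. Akutsu and Melkman \cite{am} bounded a different quantity, the total number of nodes of a decoder with several layers and unrestricted range, by $O(\sqrt{nD})$ from above and $\Omega(\sqrt{nD/d})$ from below. Our $O(\sqrt{nD})$ construction borrows its table lookup from \cite{mgcla,am}. The matching lower bound adapts an inference technique that Kane, Lovett, Moran and Zhang \cite{klmz} developed for active learning.

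\section{Problem Definitions}

We use the notation of \cite{mgcla}. A \emph{threshold function} has the form $[\wvec\cdot\zvec\geq\theta]$ with $\wvec$ and $\theta$ integral, where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. There is no bound on the weights. The input layer of a BTN is counted as a layer. We write $X_n=\{\xvec^0,\ldots,\xvec^{n-1}\}\subseteq\{0,1\}^D$ for the given set of $n$ vectors. A BTN with encoder $\fvec$ and decoder $\gvec$ is a \emph{perfect autoencoder} for $X_n$ if $\gvec(\fvec(\xvec^i))=\xvec^i$ for all $i$. Logarithms are to base $2$, $\dist$ is the Hamming distance, and $\overline{\xvec}$ is the bitwise complement of $\xvec$.

\begin{definition}
A \emph{two-layer decoder} is a mapping $\gvec:\{0,1\}^d\to\{0,1\}^D$ whose components $g_j$ are threshold functions. The elements of $\{0,1\}^d$ are called \emph{codes}, and $R(\gvec)$ denotes the range of $\gvec$. The vectors of $R(\gvec)\setminus X_n$ are its \emph{spurious outputs}.
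\end{definition}

\begin{definition}
For $s\geq0$, $d_s(X_n)$ is the least $d$ for which there is a two-layer decoder $\gvec$ with $d$ inputs such that $X_n\subseteq R(\gvec)$ and $\gvec$ has at most $s$ spurious outputs.
\end{definition}

An encoder with one hidden layer can assign any distinct codes to the vectors of $X_n$ \cite[Theorem 11 and Lemma 13]{mgcla}. Hence $d_s(X_n)$ is also the size of the smallest middle layer of a perfect autoencoder whose decoder has two layers and at most $s$ spurious outputs. The restriction to two layers is essential: the three-layer decoder in \cite[Theorem 21]{mgcla} has $\lceil\log n\rceil$ inputs and no spurious outputs.

\begin{example}
Let $n=2^d$ and let $X_n$ consist of the $n$ unit vectors. The function that is $1$ only on the binary representation of $j$ is a threshold function, so $d_0(X_n)=\log n$. On the other hand, the set $X_4=\{000,011,101,110\}$ has $d_0(X_4)>2$ \cite{mm}.
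\end{example}

The set $Y_n=\{\yvec^0,\ldots,\yvec^{n-1}\}$ of \cite{mgcla} makes sense for every $n\geq3$. Its coordinates are indexed by the pairs $\{k,\ell\}\subseteq\{0,\ldots,n-1\}$, and $y^i_{\{k,\ell\}}=1$ if and only if $i\in\{k,\ell\}$. A \emph{random} $X_n$ consists of $n$ independent uniform vectors of $\{0,1\}^D$. \emph{With high probability} means with probability tending to $1$ as $n\to\infty$.

Spurious outputs can always be avoided by means of the standard representation of a decision list as a threshold function \cite{anthony}.

\begin{proposition}\label{p:list}
Every $X_n$ has a perfect three-layer autoencoder with $n-1$ middle nodes and no spurious outputs. In particular $d_0(X_n)\leq n-1$.
\end{proposition}

\begin{proof}
Let $\avec=(1,2,\ldots,2^{D-1})$ and number the vectors so that $\avec\cdot\xvec^i$ increases with $i$. As in \cite{mgcla}, the middle nodes are $z_i=[\avec\cdot\xvec\geq\avec\cdot\xvec^i]$ for $1\leq i\leq n-1$. With the constant $z_0=1$, define
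\[
g_j(\zvec)=\Big[\sum_{i=0}^{n-1}2^i(2x^i_j-1)z_i\geq0\Big].
\]
The last nonzero term determines the sign of the sum. So for every code $\zvec$ we have $\gvec(\zvec)=\xvec^i$, where $i$ is the largest index with $z_i=1$. For the code of $\xvec^i$ this index is $i$.
\end{proof}

\section{How Hard is it to Avoid Spurious Outputs?}

In this section we show that Proposition \ref{p:list} cannot be improved by even one node, except on unusual sets. The relevant property is a classical one in coding theory \cite{fgu}.

\begin{definition}
$X_n$ is \emph{$(2,2)$-separating} if for any two disjoint subsets $A,B\subseteq X_n$, each with one or two elements, there is a coordinate on which all vectors of $A$ have one value and all vectors of $B$ have the other.
\end{definition}

\begin{theorem}\label{t:exact}
If $X_n$ is $(2,2)$-separating, then $d_0(X_n)=n-1$.
\end{theorem}

\begin{proof}
Let $\gvec$ be a two-layer decoder with $d$ inputs and $R(\gvec)=X_n$. We must show that $d\geq n-1$. We first observe that, for any four codes,
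\begin{equation}\label{e:par}
\uvec+\vvec=\uvec'+\vvec'\quad\Longrightarrow\quad
\{\gvec(\uvec),\gvec(\vvec)\}\cap\{\gvec(\uvec'),\gvec(\vvec')\}\neq\emptyset,
\end{equation}
where addition is over the integers. Otherwise some $g_j=[\wvec\cdot\zvec\geq\theta]$ would be $1$ on one pair, say $\uvec,\vvec$, and $0$ on the other. This gives $\wvec\cdot(\uvec+\vvec)\geq2\theta>\wvec\cdot(\uvec'+\vvec')$, a contradiction. (Theorem 16 of \cite{mgcla} rests on the same fact about threshold functions, applied to antipodal codes.)

\emph{Step 1: any two distinct vectors $\pvec,\qvec\in X_n$ are the outputs of two adjacent codes.} Choose $\uvec,\vvec$ with $\gvec(\uvec)=\pvec$ and $\gvec(\vvec)=\qvec$ so that $h=\dist(\uvec,\vvec)$ is minimal, and suppose that $h\geq2$. Obtain $\uvec',\vvec'$ by exchanging the entries of $\uvec$ and $\vvec$ in one position where they differ. By (\ref{e:par}), one of $\uvec',\vvec'$ has output $\pvec$ or $\qvec$. But each of them is at distance at most $h-1$ from both $\uvec$ and $\vvec$. This contradicts the minimality of $h$.

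\emph{Step 2: for each position $k$ there is a vector $\mathbf{c}^k$ such that, whenever flipping bit $k$ changes the output, the old or the new output is $\mathbf{c}^k$.} Let $\evec^k$ be the $k$th unit vector, and let $A_k$ be the set of ordered pairs $(\gvec(\uvec),\gvec(\uvec+\evec^k))$ with $u_k=0$ whose two entries are different. Take $(\pvec,\qvec)$ and $(\pvec',\qvec')$ in $A_k$, arising from $\uvec$ and $\uvec'$. Since
\[
\uvec+(\uvec'+\evec^k)=\uvec'+(\uvec+\evec^k),
\]
(\ref{e:par}) shows that $\{\pvec,\qvec'\}$ meets $\{\pvec',\qvec\}$. As $\pvec\neq\qvec$ and $\pvec'\neq\qvec'$, it follows that $\pvec=\pvec'$ or $\qvec=\qvec'$.

If all pairs in $A_k$ have the same first entry, or if $A_k$ is empty, we are done. Otherwise $A_k$ contains pairs $(\pvec,\qvec)$ and $(\pvec',\qvec)$ with $\pvec\neq\pvec'$. No pair can agree with both of these in the first entry, so every pair in $A_k$ has second entry $\qvec$.

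If $d\leq n-2$, then two vectors of $X_n$ are different from all the $\mathbf{c}^k$. By Step 1 they are the outputs of adjacent codes, and by Step 2 they are not.
\end{proof}

\begin{corollary}\label{c:exact}
For every $n\geq3$, $d_0(Y_n)=n-1$. If $D\geq21\log n$, then a random $X_n$ has $d_0(X_n)=n-1$ with high probability.
\end{corollary}

\begin{proof}
Let $A,B\subseteq Y_n$ be as in the definition. If one of them is $\{\yvec^k,\yvec^\ell\}$ with $k\neq\ell$, use the coordinate $\{k,\ell\}$. If $A=\{\yvec^k\}$ and $B=\{\yvec^\ell\}$, use the coordinate $\{k,i\}$ for any third index $i$.

For a random $X_n$, a given coordinate separates the vectors of two given disjoint index sets of size at most two with probability at least $1/8$. So the probability that the vectors are not distinct and $(2,2)$-separating is at most $n^4(7/8)^D$. This tends to $0$ because $21\log(8/7)>4$.
\end{proof}

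\section{Decoding with One Spurious Output}

A set that contains a complementary pair of vectors can be much easier to decode. The reason is that one layer of threshold functions can then check a system of linear equations on the code, and output a member of the pair when the check fails. Two known ideas are combined here. Equations are merged into one as in Karp's reduction to the knapsack problem \cite{karp}, and invalid codes are sent to a default output as in proof systems that are defined by their range \cite{bdk}.

\begin{lemma}\label{l:guard}
Let $Z\subseteq\{0,1\}^d$ be the set of binary solutions of a finite system of linear equations with integer coefficients. Let $\hvec$ be a two-layer decoder with $d$ inputs, and let $\pvec\in\hvec(Z)$. Then there is a two-layer decoder $\gvec$ with $d$ inputs such that
\[
\hvec(Z)\subseteq R(\gvec)\subseteq\hvec(Z)\cup\{\overline{\pvec}\}.
\]
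\end{lemma}

\begin{proof}
Write the equations as $E_i(\zvec)=0$, $i=0,1,\ldots$, and let $h_j=[\wvec^j\cdot\zvec\geq\theta_j]$. Let $K$ be an integer larger than all the values $|E_i(\zvec)|$ and $|\wvec^j\cdot\zvec-\theta_j|$ on $\{0,1\}^d$. Put $E(\zvec)=\sum_iK^iE_i(\zvec)$. The last nonzero term of this sum outweighs all the earlier ones, so $E(\zvec)=0$ if and only if $\zvec\in Z$. Define
\[
g_j(\zvec)=[\wvec^j\cdot\zvec-\theta_j+K(2p_j-1)E(\zvec)\geq0].
\]
Then $\gvec(\zvec)$ equals $\hvec(\zvec)$ if $E(\zvec)=0$, equals $\pvec$ if $E(\zvec)\geq1$, and equals $\overline{\pvec}$ if $E(\zvec)\leq-1$.
\end{proof}

To apply the lemma, we let the code contain the values of all the nodes of a deeper decoder, and let the equations check them. For arbitrary sets we use the table lookup of \cite[Theorem 19]{mgcla}, with the proportions chosen in \cite{am}.

\begin{theorem}\label{t:sqrt}
Every $X_n$ satisfies $d_1(X_n)\leq8\sqrt{nD}$. If $X_n$ contains a vector together with its complement, then $d_0(X_n)\leq8\sqrt{nD}$.
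\end{theorem}

\begin{proof}
By Proposition \ref{p:list} we may assume that $D\leq n$. Let $r=\lceil\sqrt{n/D}\rceil$ and $r'=\lceil n/r\rceil$, and set $\xvec^i=\xvec^0$ for $n\leq i<rr'$. The code consists of bits $\alpha_k$, $\beta_\ell$, $\eta_{\ell,j}$ and $\xi_{\ell,j}$, where $0\leq k<r'$, $0\leq\ell<r$ and $0\leq j<D$. Since $r\leq2\sqrt{n/D}$ and $r'\leq2\sqrt{nD}$, its length is
\[
r'+r+2rD\leq r'+3rD\leq8\sqrt{nD}.
\]
Let $Z$ be defined by the equations
\[
\sum_k\alpha_k=1,\qquad\sum_\ell\beta_\ell=1,\qquad
\sum_kx^{kr+\ell}_j\alpha_k+\beta_\ell=2\eta_{\ell,j}+\xi_{\ell,j}\quad\mbox{for all }\ell,j.
\]
For each pair $(k,\ell)$ there is exactly one solution with $\alpha_k=\beta_\ell=1$, and there are no other solutions. In this solution $\eta_{\ell,j}=x_j^{kr+\ell}$, and $\eta_{\ell',j}=0$ for $\ell'\neq\ell$. So the decoder $h_j=[\sum_\ell\eta_{\ell,j}\geq1]$ has $\hvec(Z)=X_n$. Now apply Lemma \ref{l:guard}, choosing $\pvec$ with $\overline{\pvec}\in X_n$ if there is one.
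\end{proof}

For the set $Y_n$ the saving is exponential.

\begin{theorem}\label{t:Y}
$d_1(Y_n)=\Theta(\log n)$.
\end{theorem}

\begin{proof}
At least $\log n$ bits are needed to produce $n$ outputs. For the upper bound, let $L=\lceil72\ln n\rceil$ and let $P$ be a prime with $2^{L-1}<P<2^L$. Choose $a,b\in\{0,\ldots,P-1\}$ uniformly and independently. For $0\leq u<n$, let $\vvec^u$ be the $L$-bit representation of $(au+b)\bmod P$.

For $u\neq u'$, the pair $(\vvec^u,\vvec^{u'})$ is uniformly distributed on $P^2>4^{L-1}$ of the $4^L$ possible pairs \cite{cw}. By Hoeffding's inequality, its distance therefore lies outside the open interval $(L/3,2L/3)$ with probability at most $4\cdot2e^{-L/18}\leq8n^{-4}$. Since $\binom n2\cdot8n^{-4}<1$, we can fix $a,b$ so that all these distances lie in the interval. Define
\[
h_{\{k,\ell\}}(\vvec)=[\dist(\vvec,\vvec^k)+\dist(\vvec,\vvec^\ell)\leq\dist(\vvec^k,\vvec^\ell)].
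\]
The distance to a fixed vector is an affine function on $\{0,1\}^L$, so this is a threshold function. It is $1$ on $\vvec^k$ and $\vvec^\ell$. On every other $\vvec^u$ the left side exceeds $2L/3$, and the value is $0$. Thus $\hvec(\vvec^u)=\yvec^u$.

The code consists of the $L$-bit representations of five nonnegative integers $u,u',v,v',t$, and $\hvec$ reads only the bits of $v$. The equations
\[
u+u'=n-1,\qquad v+v'=P-1,\qquad au+b=tP+v
\]
are linear in the $5L$ bits. They have one solution for each $0\leq u<n$, in which $v=(au+b)\bmod P$, and no other solutions. Lemma \ref{l:guard} gives $d_1(Y_n)\leq5L$.
\end{proof}

\begin{remark}
If $D\leq1.9\log n$, then $n$ random vectors contain a complementary pair with high probability, by Chebyshev's inequality. By Theorem \ref{t:sqrt}, the constant $21$ in Corollary \ref{c:exact} therefore cannot be replaced by a constant less than $2$ (the same argument applies with any such constant in place of $1.9$).
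\end{remark}

\section{Difficulty of Decoding with Few Spurious Outputs}

We now show that Theorem \ref{t:sqrt} is optimal, even if the range is allowed to be far larger than $X_n$. A random $X_n$ carries $nD$ bits of information, while the $D$ threshold functions of a decoder may carry about $Dd^2$ bits. The point of the proof is that a term of order $d^2$ has to be paid only once, and not once per function.

\begin{theorem}\label{t:lower}
For every $0<\varepsilon<1$ there is a $c>0$ such that the following holds for all large $n$ and all $D,m$ with $n\leq m\leq2^{(1-\varepsilon)D}$. With probability at least $1-2^{-\varepsilon nD/8}$ over a random $X_n$, every two-layer decoder $\gvec$ with $X_n\subseteq R(\gvec)$ and $|R(\gvec)|\leq m$ has more than
\[
c\cdot\min\Big\{n,\ \sqrt{nD},\ \frac{nD}{\log m\,\log n}\Big\}
\]
inputs.
\end{theorem}

The proof uses two lemmas. They show that a sample of $O(d)$ codes, together with $O(d\log d)$ further bits, determines a threshold function with certainty on most codes, under any distribution. The pigeonhole and symmetry arguments are those of \cite{klmz}, where the value at a point is inferred from comparisons on a sample of size $O(d\log d)$. We record rounded values instead of comparisons. This reduces the sample size to $O(d)$, which is needed for a tight bound.

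\begin{lemma}\label{l:siegel}
In any finite sequence of vectors of $\{0,1\}^\delta$, fewer than $2\delta$ terms fail to be a linear combination of the preceding terms with coefficients of absolute value at most $2\delta$.
\end{lemma}

\begin{proof}
Let $T=2\delta$, and suppose that $\vvec^1,\ldots,\vvec^T$ are such terms, in their order of appearance. There are $(T+1)^{2\delta}$ sums $\sum_ib_i\vvec^i$ with $b_i\in\{0,\ldots,T\}$. They take at most $(T^2+1)^\delta<(T+1)^{2\delta}$ values, so two of them are equal. Subtracting gives a nontrivial relation with integer coefficients of absolute value at most $T$. Solving it for the last vector that occurs in it gives a contradiction.
\end{proof}

\begin{lemma}\label{l:infer}
Let $\delta=d+1\leq t$. There is a set $A$ of at most $12t^4$ real numbers, and a rule that assigns a function $\varphi_{S,\avec}:\{0,1\}^d\to\{0,1,*\}$ to each list $S=(\zvec^1,\ldots,\zvec^t)$ of codes and each $\avec\in A^t$, with the following property. For every threshold function $h$ on $\{0,1\}^d$ we can choose $\avec=\avec(h,S)$, for all $S$, so that:
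\begin{enumerate}
\item $\varphi_{S,\avec}(\zvec)\in\{h(\zvec),*\}$ for every $\zvec\in\{0,1\}^d$;
\item if $\zvec^0,\zvec^1,\ldots,\zvec^t$ are drawn independently from any one distribution, then $\varphi_{S,\avec}(\zvec^0)=*$ with probability at most $2\delta/(t+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat\zvec=(\zvec,1)\in\{0,1\}^\delta$, and let
\[
\rho=\frac1{5\delta t},\qquad A=\{\pm(1+\rho)^i:\ i=0,1,\ldots,5\delta^3t\}.
\]
Then $|A|\leq12t^4$, and the largest element of $A$ is at least $2^{\delta^2}$.

Given $S$ and $\avec$, say that $\zvec$ is \emph{certified with sign} $\sigma\in\{-1,1\}$ if there are real numbers $\lambda_1,\ldots,\lambda_t$ such that
\begin{equation}\label{e:cert}
\hat\zvec=\sum_i\lambda_i\hat\zvec^i\qquad\mbox{and}\qquad\sigma\sum_i\lambda_ia_i>\rho\sum_i|\lambda_ia_i|.
\end{equation}
Let $\varphi_{S,\avec}(\zvec)$ be $1$ if $\zvec$ is certified only with sign $1$, $0$ if it is certified only with sign $-1$, and $*$ otherwise. This rule does not involve $h$.

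Given $h$, consider the polyhedron of all $\wvec\in\mathbb R^\delta$ with $(2h(\zvec)-1)\,\wvec\cdot\hat\zvec\geq1$ for all codes $\zvec$. It is nonempty, and it has a vertex because the vectors $\hat\zvec$ span $\mathbb R^\delta$. Fix a vertex $\wvec$. By Cramer's rule its coordinates have absolute value at most $\delta!$. So $F(\zvec)=\wvec\cdot\hat\zvec$ has sign $2h(\zvec)-1$ and satisfies $1\leq|F(\zvec)|\leq\delta\cdot\delta!\leq2^{\delta^2}$. Obtain $a_i$ by rounding $F(\zvec^i)$ towards zero to an element of $A$. Then
\[
|a_i|\leq|F(\zvec^i)|,\qquad|F(\zvec^i)-a_i|\leq\rho|a_i|.
\]
Consequently, whenever $\hat\zvec=\sum_i\lambda_i\hat\zvec^i$,
\begin{equation}\label{e:err}
\Big|F(\zvec)-\sum_i\lambda_ia_i\Big|\leq\rho\sum_i|\lambda_ia_i|.
\end{equation}
Together, (\ref{e:cert}) and (\ref{e:err}) give $\sigma F(\zvec)>0$. So a code can be certified only with its correct sign, which proves the first assertion.

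For the second, sort $\zvec^0,\ldots,\zvec^t$ by increasing $|F|$, breaking ties at random, and apply Lemma \ref{l:siegel} to the sorted vectors $\hat\zvec^i$. By symmetry, $\hat\zvec^0$ is one of the exceptional terms with probability at most $2\delta/(t+1)$. If it is not, then $\hat\zvec^0=\sum_{i\geq1}\lambda_i\hat\zvec^i$, where $|\lambda_i|\leq2\delta$, and $\lambda_i=0$ unless $|F(\zvec^i)|\leq|F(\zvec^0)|$. Hence
\[
\rho\sum_i|\lambda_ia_i|\leq\rho\cdot2\delta t\,|F(\zvec^0)|=\tfrac25|F(\zvec^0)|.
\]
If $\sigma$ is the sign of $F(\zvec^0)$, then (\ref{e:err}) gives $\sigma\sum_i\lambda_ia_i\geq\frac35|F(\zvec^0)|$. So $\zvec^0$ is certified.
\end{proof}

We also use the following consequence of Sauer's lemma \cite{sauer,anthony}. Threshold functions of $d$ variables induce at most $\sum_{i\leq d+1}\binom Ni$ labelings of any $N$ points. This number is at most $(N+1)^{d+1}$, and it is at most $(eN/(d+1))^{d+1}$ if $N\geq d+1$.

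\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $H$ be the binary entropy function, and fix $0<\gamma<1/6$ with $H(3\gamma)\leq\varepsilon/2$. Let $d$ be the integer part of the bound in the theorem. For large $n$ we have $d\geq1$. We may add unused inputs to a decoder, so it suffices to consider decoders with exactly $d$ inputs. Put
\[
\delta=d+1,\qquad t=\lceil4\delta/\gamma\rceil,\qquad q=\lceil\gamma^{-2}\ln m\rceil,\qquad k=\lceil n/2\rceil,
\]
and take $c$ small enough that $t\leq n$.

Suppose that $\gvec$ has $d$ inputs, $X_n\subseteq R(\gvec)$ and $|R(\gvec)|\leq m$. Fix codes $\uvec^i$ with $\gvec(\uvec^i)=\xvec^i$. We construct a short description of the sequence $(\xvec^0,\ldots,\xvec^{n-1})$.

\emph{Step 1: test coordinates.} There is a list of $q$ output coordinates, with repetitions allowed, such that
\begin{equation}\label{e:test}
\begin{array}{c}
\mbox{two vectors of $R(\gvec)$ that differ in at most $2\gamma q$ entries of the list}\\
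\mbox{are at distance at most $3\gamma D$.}
\end{array}
\end{equation}
Indeed, for a uniformly random list, a given pair violates (\ref{e:test}) with probability at most $e^{-2\gamma^2q}\leq m^{-2}$ by Hoeffding's inequality. There are fewer than $m^2$ pairs.

\emph{Step 2: a partial decoder.} Let $S$ consist of $t$ codes $\uvec^i$ with independent uniform indices. Apply Lemma \ref{l:infer}, with this same $S$, to the function $g_j$ of each test coordinate. This gives vectors $\avec^1,\ldots,\avec^q\in A^t$ and a mapping
\[
\Phi=(\varphi_{S,\avec^1},\ldots,\varphi_{S,\avec^q}):\{0,1\}^d\to\{0,1,*\}^q.
\]
On every code, $\Phi$ agrees with the test coordinates of $\gvec$ wherever it is not $*$. Call a code $\zvec$ \emph{clear} if $\Phi(\zvec)$ has at most $\gamma q$ stars. For a uniform index $i$ independent of $S$, the expected number of stars in $\Phi(\uvec^i)$ is at most $2\delta q/(t+1)\leq\gamma q/2$. By Markov's inequality, $\uvec^i$ is clear with probability at least $1/2$. So we can fix $S$, and a set $I$ of $k$ indices, such that $\uvec^i$ is clear for all $i\in I$.

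\emph{Step 3: a catalogue of codes.} Say that two codes $\zvec,\zvec'$ \emph{conflict} if there is a position in which one of $\Phi(\zvec),\Phi(\zvec')$ is $0$ and the other is $1$. Go through all clear codes in lexicographic order, and enter a code in the catalogue if it conflicts with every code entered before. The catalogue is determined by $S$ and $\avec^1,\ldots,\avec^q$. Conflicting codes have different outputs under $\gvec$, so it has at most $m$ entries.

For each $i\in I$ there is a code $\vvec^i$ in the catalogue, possibly $\uvec^i$ itself, that does not conflict with $\uvec^i$. Both codes are clear, so $\gvec(\vvec^i)$ and $\xvec^i$ differ in at most $2\gamma q$ test coordinates. By (\ref{e:test}),
\[
\dist(\gvec(\vvec^i),\xvec^i)\leq3\gamma D.
\]

\emph{Step 4: counting.} The sequence $(\xvec^0,\ldots,\xvec^{n-1})$ is determined by the following items. Next to each is a bound on its number of possible values, given the earlier items.
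\begin{center}
\begin{tabular}{lll}
(a) & the sample $S$ & $2^{td}$\\
(b) & the vectors $\avec^1,\ldots,\avec^q$ & $(12t^4)^{tq}$\\
(c) & the set $I$ & $2^n$\\
(d) & the positions of the $\vvec^i$, $i\in I$, in the catalogue & $m^k$\\
(e) & the outputs $\gvec(\vvec^i)$, $i\in I$ & $(en/\delta)^{\delta D}$\\
(f) & the coordinates where $\xvec^i$ and $\gvec(\vvec^i)$ differ, $i\in I$ & $2^{H(3\gamma)Dk}$\\
(g) & the vectors $\xvec^i$, $i\notin I$ & $2^{D(n-k)}$
\end{tabular}
\end{center}
For (e), note that (a)--(d) determine the codes $\vvec^i$, and apply Sauer's lemma to each of the $D$ output nodes.

The product of the bounds in (d), (f) and (g) is at most $2^{nD-\varepsilon Dk/2}\leq2^{nD-\varepsilon nD/4}$. It remains to bound the logarithms of the other four. With implied constants that depend only on $\varepsilon$, we have $t=O(d)$ and $q=O(\log m)$, and also $\delta\leq2cn$. The three terms in the definition of $d$ therefore give
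\begin{align*}
td&=O(d^2)=O(c^2nD),\\
tq\log(12t^4)&=O(d\log m\log n)=O(cnD),\\
\delta D\log(en/\delta)&\leq2c\log\big(e/(2c)\big)\,nD.
\end{align*}
Also $n=o(nD)$, because $D\geq\log n$. For small $c$ and large $n$ these four quantities add up to at most $\varepsilon nD/8$. So at most $2^{nD-\varepsilon nD/8}$ of the $2^{nD}$ sequences have such a decoder.
\end{proof}

\begin{corollary}\label{c:tight}
Let $D\geq21\log n$. With high probability a random $X_n$ satisfies
\[
d_s(X_n)=\Theta\big(\min\{n,\sqrt{nD}\}\big)
\]
for all $1\leq s\leq n^{10}$. If in addition $D\leq n/\log^2n$, this holds for all $1\leq s\leq2^{0.99D}$. The implied constants are absolute.
\end{corollary}

\begin{proof}
The upper bounds are Proposition \ref{p:list} and Theorem \ref{t:sqrt}. For the first lower bound, apply Theorem \ref{t:lower} with $\varepsilon=1/2$ and $m=2n^{10}$. For large $n$, the third term of the minimum is at least $nD/(11\log^2n)\geq\sqrt{nD}$. For the second, take $\varepsilon=0.005$ and $m=\lfloor2^{0.995D}\rfloor$, which is at least $n+2^{0.99D}$ for large $n$. The third term is then at least $n/\log n\geq\sqrt{nD}$.
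\end{proof}

The autoencoders that attain the bound $\sqrt{nD}$ have a hidden layer in the encoder. Our last result shows that when $D$ is small compared with $n/\log^2n$, this layer cannot be removed.

\begin{theorem}\label{t:three}
For every $0<\varepsilon<1$ there is a $c>0$ such that the following holds whenever $n\leq2^{(1-\varepsilon)D}$. With high probability over a random $X_n$, every perfect three-layer autoencoder for $X_n$ whose decoder has at most $2^{(1-\varepsilon)D}$ different outputs has more than $cn/\log n$ middle nodes.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{t:lower} with $m=\lfloor2^{(1-\varepsilon)D}\rfloor$, $d=\lfloor cn/\log n\rfloor$ and $\uvec^i=\fvec(\xvec^i)$, where $\fvec$ is the encoder. The sample $S$ is now obtained by applying $d$ threshold functions to $t$ vectors of $\{0,1\}^D$. By Sauer's lemma, the number of possibilities in (a) is at most
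\[
2^{tD}(t+1)^{(D+1)d}=2^{O(dD\log n)}=2^{O(cnD)}.
\]
The estimates for the other items used only $d\leq cn$ and $d\log m\log n\leq cnD$, and both still hold.
\end{proof}

\section{Conclusion}

We have determined how the middle layer of a Boolean threshold autoencoder with a two-layer decoder depends on the number of spurious outputs. For typical data of moderate dimension, the first spurious output reduces its size from exactly $n-1$ to $\Theta(\sqrt{nD})$, and exponentially many more gain only a constant factor.

Some gaps remain. For three-layer autoencoders with few spurious outputs, our bounds differ by a factor of at most $O(\log n)$. The same is true of $d_s(X_n)$ when $D>n/\log^2n$ and $s$ is exponential in $D$. We do not know the smallest constant that can replace $21$ in Corollary \ref{c:exact}, nor how $d_s(X_n)$ decreases once $s$ reaches $2^{(1-o(1))D}$.

Finally, the decoders of Lemma \ref{l:guard} use exponentially large weights and send every invalid code to one of two vectors. It would be interesting to know whether the effect of a single spurious output survives a polynomial bound on the weights.

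\end{document}
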